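# Minimax Regret Bounds for Average-Reward Linear MDPs from Multi-Source Imperfect Value Targets

Claude

*Autonomous unpublished manuscript*

## Abstract

Average-reward reinforcement learning (RL) models tasks that run along a single trajectory and are never reset. Consider a linear Markov decision process (MDP) with $d$ features whose optimal bias function has span at most $H$. The best known regret over $T$ rounds is $\tilde O(Hd^{3/2}\sqrt T)$, while the lower bound is $\Omega(d\sqrt{HT})$. We close this gap with a polynomial-time algorithm whose regret is $\tilde O(d\sqrt{HT}+d^{11/2}H^{5/2})$. When no bound on the span is given, the same algorithm attains $\tilde O(d\sqrt{BT})+d^9B^8$, where $B$ is the larger of the true span and one. Neither result needs a mixing, diameter, or coverage assumption. Our approach transfers an idea that Shi, Liang, Shroff, and Swami (2026) used for imperfect preferences. Each iterate of the planner is treated as an imperfect source of labels for past transitions, and inverse-uncertainty weights make its cumulative imperfection enter the regret additively. We prove that the imperfection is small, using a Bellman backup that is optimistic below a threshold and pessimistic above it.

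## 1 Introduction

Many control problems, such as queueing, inventory management, and routing, have no natural episodes. The learner follows one trajectory and is judged by its long-run average reward. The difficulty of such a problem depends on the span of the optimal bias function, which measures how much the starting state can matter. For large state spaces, a basic model is the linear MDP (Jin et al., 2020), in which rewards and transitions are linear in $d$ known features.

The minimax regret is known, up to logarithms and lower-order terms, in three neighboring settings: tabular average-reward MDPs (Zhang and Ji, 2019; Boone and Zhang, 2024), average-reward linear *mixture* MDPs (Wu et al., 2022; Chae et al., 2025), and *episodic* linear MDPs (He et al., 2023; Agarwal et al., 2023). For average-reward linear MDPs it has remained open. Given a span bound $H$, Wei et al. (2021) obtained $\tilde O(Hd^{3/2}\sqrt T)$ with an inefficient algorithm. Hong et al. (2025) and Hong and Tewari (2025) matched that rate efficiently. We know of no better guarantee, and it exceeds the lower bound by $\sqrt{dH}$.

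Both lost factors come from the regression step. Its target is a value function computed from the same data, so the analysis pays for a function class with log-covering number $\tilde O(d^2)$. The analysis also charges each label a variance of $H^2$, although the average variance is only $O(H)$.

Shi et al. (2026) study a different problem, RL from preferences supplied by several imperfect sources. Every source labels every comparison, and each stays within a cumulative deviation budget of an ideal oracle. Their central idea is to weight samples by inverse uncertainty, so that the budget is added to the statistical error instead of multiplying it.

We use this idea although our environment has no imperfect feedback. The sources are the learner's own value iterates, each of which labels every past transition. The reference label of a transition comes from the iterate that was in use when it was sampled. Reference labels need no covering argument, and their variance can be estimated in advance. With suitable weights, the covering number then multiplies only a source's deviation from the reference. The difficulty is that no budget is given to us, so the planner must produce sources that respect one. Our contributions are the following.

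- **A minimax regret upper bound.** We propose Average-Reward RL from Multi-Source Imperfect Targets (AR-MSIT), with regret $\tilde O(d\sqrt{HT}+d^{11/2}H^{5/2})$. It also retains the earlier bound $\tilde O(Hd^{3/2}\sqrt T)$ for every $T$. Its running time is polynomial and independent of the number of states.

- **Adaptation to an unknown span.** With no information about the span, the regret is $\tilde O(d\sqrt{BT})+d^9B^8$. The three earlier algorithms above all take a span bound as input.

- **A counterexample for truncation.** Truncating the iterates at a fixed ceiling can create imperfection linear in $T$, even when the model is known.

- **Technical analysis.** We introduce a backup that keeps the iterates bounded without leaving the confidence intervals. A quadratic potential then shows that almost all iterates in use stay within the budget.

Section 3 states the model, Section 4 the algorithm, and Section 5 the results. The appendices contain all proofs.

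## 2 Related Work

We group earlier work into four themes.

**Learning under a cumulative imperfection budget.** Inverse-uncertainty weights were introduced for corrupted linear bandits by He et al. (2022) and extended to general function classes by Ye et al. (2023). Shi et al. (2026) apply them to many sources with a common budget. We adopt their viewpoint, but use none of their theorems and neither average nor subsample labels. Our budget concerns deviations created by the algorithm itself.

**Average-reward RL with function approximation.** Hong et al. (2025) use discounted value iteration with span clipping. Hong and Tewari (2025) compute the clipping level from visited states only. Like them, we execute a nonstationary sequence of iterates, which avoids computing a fixed point. He et al. (2024) treat general function classes without a polynomial-time guarantee. The optimal rates of Wu et al. (2022) and Chae et al. (2025) concern linear mixture models. There the kernel has only $d$ unknown parameters, so the covering problem does not arise.

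**Episodic linear MDPs.** He et al. (2023) and Agarwal et al. (2023) attain the minimax rate, and Zhao et al. (2026) reduce the lower-order term. These methods combine variance weights (Zhou et al., 2021) with uncertainty weights (Zhou and Gu, 2022), as we do. They control the target by squeezing the optimal value function between upper and lower estimates, and pay an additive polynomial in the horizon. A reduction from average reward needs a horizon growing like a power of $T$, which makes that term dominant.

**Tabular average-reward RL.** Optimism and span constraints go back to Jaksch et al. (2010), Bartlett and Tewari (2009), and Fruit et al. (2018). Boone and Zhang (2024) and Zamir et al. (2026) attain optimal leading terms without knowing the span. We borrow their device of a span bound that grows with $T$. Splitting a target into a reference and a small remainder follows Zhang et al. (2020).

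## 3 Problem Formulation

Notation: We write $x_+=\max\{x,0\}$, $\|x\|_A=\sqrt{x^\top Ax}$, and $\operatorname{sp}(f)=\sup f-\inf f$. The projection of $x$ onto $[a,b]$ is $[x]_{[a,b]}$. For a failure probability $\delta\in(0,1)$, let $L=\log(3T/\delta)$. The symbol $O(\cdot)$ hides absolute constants, and $\tilde O(\cdot)$ also hides powers of $L$.

The MDP has a measurable state space $\mathcal S$, a finite action set $\mathcal A$, an unknown reward function $r:\mathcal S\times\mathcal A\to[0,1]$, and an unknown kernel $P$. The state $s_1$ is arbitrary. In round $t=1,\dots,T$, the learner chooses $a_t$ and observes $r_t=r(s_t,a_t)$ and $s_{t+1}\sim P(\cdot\mid s_t,a_t)$. We make the two standard assumptions for this problem.

**Linear MDP:** There are a known feature map $\phi$ with $\|\phi(s,a)\|_2\le1$, a vector $\theta_r\in\mathbb R^d$, and an $\mathbb R^d$-valued measure $\mu$ such that
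$$r(s,a)=\langle\phi(s,a),\theta_r\rangle,\qquad P(\cdot\mid s,a)=\langle\phi(s,a),\mu(\cdot)\rangle. \tag{1}$$
Here $\|\theta_r\|_2\le\sqrt d$, and $\|\int f\,d\mu\|_2\le\sqrt d\,\|f\|_\infty$ for bounded measurable $f$.

**Bellman optimality:** There are a number $J^*$ and a bounded measurable function $v^*$ such that
$$v^*(s)=\max_a q^*(s,a),\qquad q^*=r-J^*+Pv^*. \tag{2}$$
This forces $J^*\in[0,1]$. We normalize $\inf v^*=0$ and put $B=\max\{1,\operatorname{sp}(v^*)\}$.

Let $\mathcal F_t$ be the history up to and including $(s_t,a_t)$, and let $\phi_t=\phi(s_t,a_t)$. The conditional mean and variance of $f(s_{t+1})$ given $\mathcal F_t$ are $P_tf$ and $\operatorname{Var}_t(f)$. We write $\xi_t(f)=f(s_{t+1})-P_tf$.

**Remark 1 (What is learned).** Equation (2) need not determine $v^*$, even up to a constant. We never estimate $v^*$ pointwise. The analysis compares value functions through their centered labels $\xi_t(\cdot)$ on the observed transitions.

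### 3.1 Multi-Source Imperfect Value Targets

Fix $H\ge1$. A *source* is a measurable function $v:\mathcal S\to[0,2H]$. It gives transition $i$ the label
$$r_i+v(s_{i+1})=\langle\phi_i,\theta(v)\rangle+\xi_i(v),\qquad \theta(v)=\theta_r+\textstyle\int v\,d\mu, \tag{3}$$
where $\|\theta(v)\|_2\le3H\sqrt d$. In round $i$ the learner selects an $\mathcal F_i$-measurable *reference source* $u_i$. The *cumulative imperfection* of $v$ before round $t$ is
$$\Omega_t(v)=\sum_{i<t}\zeta_i(v)^2,\qquad \zeta_i(v)=\xi_i(v)-\xi_i(u_i). \tag{4}$$
For fixed $v$ the deviations $\zeta_i(v)$ are conditionally centered. This is why we can use a quadratic budget, whereas Shi et al. (2026) sum absolute deviations.

### 3.2 Performance Metric

The regret is $\operatorname{Reg}(T)=\sum_{t=1}^T(J^*-r_t)$, which never exceeds $T$. We seek its worst-case dependence on $d$, $B$, and $T$, with no restriction on the number of states or actions.

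## 4 Algorithm Design

Algorithm 1 keeps a guess $J$ of the optimal gain and a *plan* $(Q_n,V_n)$ for the remaining rounds. The plan uses the data collected before the latest *refresh time* $\tau$. Appendix A specifies the constants $\beta_0,\beta_1,\alpha$ and the quantities $\sigma_t,e_t$.

> **Algorithm 1: AR-MSIT**
>
> **Input:** $T$, $\delta$, a level $H\ge1$, and a budget $\omega>0$. Set $J\leftarrow1$ and $\epsilon=1/\lceil\sqrt T\rceil$.
>
> **For** $t=1,\dots,T$:
> 1. If $t=1$ or $\det\Sigma_t\det\Lambda_t>2\det\Sigma_\tau\det\Lambda_\tau$, set $\tau\leftarrow t$ and call Plan.
> 2. While $J>0$ and $\max_aQ_t(s_t,a)<0$, set $J\leftarrow J-\epsilon$ and call Plan.
> 3. Play $a_t\in\arg\max_aQ_t(s_t,a)$. Set $u_t\leftarrow V_{t+1}$ and compute $w_t$ by (6).
> 4. Observe $r_t$ and $s_{t+1}$, and store the residual $e_t$.
>
> **Plan:** Set $V_{T+1}\equiv H$. For $n=T,\dots,t$, compute $(Q_n,V_n)$ from the source $v=V_{n+1}$ by (5)–(9).

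**Step 1: Imperfection-adaptive weighted regression.** Let
$$\Sigma_t=I+\sum_{i<t}\phi_i\phi_i^\top,\qquad \Lambda_t=H^{-2}I+\sum_{i<t}w_i\phi_i\phi_i^\top.$$
For each source we form an unweighted and a weighted estimate of $\theta(v)$:
$$\hat\theta_\tau(v)=\Sigma_\tau^{-1}\sum_{i<\tau}\phi_i\big(r_i+v(s_{i+1})\big),\qquad \tilde\theta_\tau(v)=\Lambda_\tau^{-1}\sum_{i<\tau}w_i\phi_i\big(r_i+v(s_{i+1})\big). \tag{5}$$
The weights are
$$w_t=\min\big\{\sigma_t^{-2},\ \alpha/\|\phi_t\|_{\Lambda_t^{-1}}\big\}, \tag{6}$$
where $\sigma_t^2\ge1$ is an upper estimate of $\operatorname{Var}_t(u_t)$. The first entry normalizes the noise of the reference label. The second limits the effect of any future source that disagrees with the reference on this transition.

**Step 2: Testing the budget.** The stored residual $e_i$ estimates $\xi_i(u_i)$. We therefore estimate (4) by
$$\hat\Omega_\tau(v)=\sum_{i<\tau}\Big(r_i+v(s_{i+1})-\langle\phi_i,\hat\theta_\tau(v)\rangle-e_i\Big)^2, \tag{7}$$
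and call $v$ *trusted* at $\tau$ if $\hat\Omega_\tau(v)\le\omega$. For a trusted source and $\phi=\phi(s,a)$, define
$$\begin{aligned}
m^+(s,a)&=\min\big\{\langle\phi,\hat\theta_\tau(v)\rangle+\beta_0\|\phi\|_{\Sigma_\tau^{-1}},\ \langle\phi,\tilde\theta_\tau(v)\rangle+\beta_1\|\phi\|_{\Lambda_\tau^{-1}}\big\},\\
m^-(s,a)&=\max\big\{\langle\phi,\hat\theta_\tau(v)\rangle-\beta_0\|\phi\|_{\Sigma_\tau^{-1}},\ \langle\phi,\tilde\theta_\tau(v)\rangle-\beta_1\|\phi\|_{\Lambda_\tau^{-1}}\big\}.
\end{aligned} \tag{8}$$
For an untrusted source, keep only the first entry in each line. In both cases $[m^-,m^+]$ is a confidence interval for $r+Pv$.

**Step 3: A two-sided backup.** Set
$$Q_n=\min\big\{m^+-J,\ \max\{H,\ m^--J-\epsilon\}\big\},\qquad V_n(s)=\big[\max_aQ_n(s,a)\big]_{[0,2H]}. \tag{9}$$
When the interval is valid, $Q_n$ is the point of $[m^--J-\epsilon,\ m^+-J]$ closest to $H$. The backup is thus optimistic below $H$ and pessimistic above it. The pessimism keeps the iterates below $2H$, so the upper truncation in (9) is inactive with high probability. As a result, the iterates satisfy an approximate Bellman inequality at every action, including those played under earlier plans.

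**Step 4: Searching for the gain.** A negative value at the current state certifies that $J>J^*$, and line 2 then lowers $J$. The old plan assigns this state the smallest possible value, so switching plans adds nothing to the telescoping sum in the regret analysis.

There are at most $\lceil\sqrt T\rceil+O(d\log(2HT))$ plans. Each evaluates at most $T$ sources at the visited states, which takes $O(T^2d^2|\mathcal A|)$ arithmetic operations. Unvisited states are never accessed.

## 5 Theoretical Results

We give the lower bound first, then explain the need for Step 3, and then state the upper bounds.

### 5.1 A Lower Bound

**Theorem 2 (Lower bound).** *Let $d\ge4$, $H\ge1$, and $T\ge d^2H$. For every algorithm there is an MDP satisfying (1) and (2), with $\operatorname{sp}(v^*)\le H$, on which*
$$\mathbb E[\operatorname{Reg}(T)]\ge d\sqrt{HT}/400.$$

This bound is not new in substance. It uses the construction of Wu et al. (2022), which builds on Jaksch et al. (2010) and has $2^{d-2}$ actions. Appendix B verifies it under our normalization.

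### 5.2 A Counterexample: Truncation Can Create Linear Imperfection

A simpler way to keep the iterates bounded is to truncate them at $H$. This can destroy the agreement between sources.

**Proposition 3 (A counterexample).** *There are a three-state MDP with $\operatorname{sp}(v^*)=1$ and an optimal policy with the following property. For any $H\ge1$, start from $V\equiv H$ and iterate $V\leftarrow\min\{H,\max_a(r-J^*+PV)\}$. Along the trajectory of that policy, every subsequent iterate satisfies*
$$\sum_{i\le T}\big(\xi_i(V)-\xi_i(v^*)\big)^2\ge T/32.$$
*For the iterates of (9) with $m^\pm=r+PV$, $J=J^*$, and $\epsilon=0$, this sum is zero.*

See Appendix C. The proposition motivates our backup. It is not a regret lower bound for earlier algorithms.

### 5.3 Regret Upper Bounds

**Theorem 4 (Known span bound).** *Assume (1) and (2). Run Algorithm 1 with $H\ge B$ and $\omega=HT/d^2$. With probability at least $1-\delta$,*
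$$\operatorname{Reg}(T)\le\tilde O\Big(\min\big\{d\sqrt{HT}+d^{11/2}H^{5/2},\ Hd^{3/2}\sqrt T\big\}\Big).$$

Together with Theorem 2, this shows that the minimax regret is $\tilde\Theta(d\sqrt{HT})$ for $d\ge4$ and $T\ge d^9H^4$. Theorem 4 is a special case of a bound that holds for every budget.

**Theorem 5 (General budget).** *Assume (1) and (2). Run Algorithm 1 with $H\ge B$ and any $\omega>0$. With probability at least $1-\delta$, both $\operatorname{Reg}(T)\le\tilde O(Hd^{3/2}\sqrt T)$ and*
$$\operatorname{Reg}(T)\le\tilde O\Big(d\sqrt{BT}+d^2\sqrt\omega+\frac{d^{9/4}H^2T^{3/4}}{\sqrt\omega}+d^{7/2}H\Big).$$

The first term is the statistical cost of the reference labels. The second is the additive cost of tolerating imperfection $\omega$. The third pays for rounds whose source fails the test, and the fourth for the error of the test. The proof is in Appendix D.

### 5.4 Unknown Span

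The first term of Theorem 5 involves the true span $B$ and not the input $H$. We can therefore let $H$ grow with $T$.

**Theorem 6 (Unknown span).** *Assume (1) and (2). Run Algorithm 1 with $H=\max\{1,(T/d^9)^{1/8}\}$ and $\omega=T/d^2$. With probability at least $1-\delta$,*
$$\operatorname{Reg}(T)\le\tilde O\big(d\sqrt{BT}\big)+d^9B^8.$$
*The last term can be omitted when $T\ge d^9B^8$.*

Theorems 4 and 6 are derived in Appendix E.

## 6 Conclusion and Future Work

We determined the minimax regret of average-reward linear MDPs, up to logarithms and an additive term polynomial in the dimension and the span. The rate is attained in polynomial time and without knowledge of the span. The proof treats value iterates as imperfect label sources, shows that they nearly agree on the observed transitions, and uses weights to make their disagreement an additive cost.

We have not optimized the additive terms, and their correct order is open. Our planner also stores all transitions and takes time superlinear in $T$. Finally, the backup and the potential argument use linearity only through confidence intervals and covering numbers, so they may extend to classes of bounded eluder dimension.

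## Appendix A. Detailed Design of the Weights

Set
$$\beta_0=13HdL,\qquad \beta_1=50\sqrt d\,L,\qquad \kappa=3\beta_0\sqrt{dL},\qquad \alpha=\frac{1}{\sqrt d\,(\sqrt\omega+2\kappa)}.$$
Then $\kappa=39H(dL)^{3/2}$ and $\alpha H\le1/(78d^2)$. Write $x_t=\|\phi_t\|_{\Sigma_t^{-1}}$ and $y_t=\|\phi_t\|_{\Lambda_t^{-1}}$. Both are positive, since (1) implies $\phi_t\ne0$.

For $f:\mathcal S\to[0,2H]$, let
$$\hat P_tf=\Big[\phi_t^\top\Sigma_t^{-1}\sum_{i<t}\phi_if(s_{i+1})\Big]_{[0,2H]}.$$
The variance estimate and the residual are
$$\sigma_t^2=\max\Big\{1,\ 2H\,\hat P_t\big(\tfrac{u_t^2}{2H}\big)-(\hat P_tu_t)^2+6H\beta_0x_t\Big\},\qquad e_t=u_t(s_{t+1})-\hat P_tu_t.$$
The quantities $u_t$, $w_t$, and $\Lambda_{t+1}$ are $\mathcal F_t$-measurable. Moreover $0<w_t\le1$ and $w_ty_t\le\alpha$.

## Appendix B. Proof of Theorem 2

**The instances.** Let $k=d-2$, $p=1/(2H)$, and $\Delta=\sqrt{p/T}/20$. Since $T\ge d^2H$, we have $k\Delta\le p/2$. Take $\mathcal S=\{0,1\}$, $\mathcal A=\{\pm1\}^k$, $r(s,a)=s$, and $s_1=0$. For $\chi\in\{\pm1\}^k$, let
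$$P(1\mid0,a)=p+\Delta\langle a,\chi\rangle,\qquad P(0\mid1,a)=p.$$
This is a linear MDP with $\phi(0,a)=(1,0,a/\sqrt k)/\sqrt2$, with $\phi(1,a)=\theta_r=(0,1,0)$, and with
$$\mu(\{1\})=\big(\sqrt2p,\ 1-p,\ \sqrt{2k}\Delta\chi\big),\qquad \mu(\{0\})=\big(\sqrt2(1-p),\ p,\ -\sqrt{2k}\Delta\chi\big).$$
If $\|f\|_\infty\le1$, then $\|\int f\,d\mu\|_2^2\le3+8k^2\Delta^2\le d$. Equation (2) holds with $v^*(0)=0$, $v^*(1)=h$, and $J^*=1-ph$, where $h=1/(2p+k\Delta)\in[0.8H,H]$.

**Regret and errors.** Let $N$ count the rounds spent in state $0$. Let $N_j$ count those among them in which $a_{t,j}\ne\chi_j$. Summing the identity $J^*-r=(v^*-q^*)+(Pv^*-v^*)$ gives
$$\mathbb E_\chi[\operatorname{Reg}(T)]\ge2h\Delta\sum_{j\le k}\mathbb E_\chi N_j.$$
The probabilities $\pi_t=\Pr(s_t=0)$ satisfy $\pi_1=1$ and $\pi_{t+1}-\pi_t\ge p-\frac52p\pi_t$. Summing over $t$ gives $\mathbb E_\chi N\ge2T/5$ for every $\chi$.

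**Testing.** Let $\chi'$ differ from $\chi$ only in coordinate $j$. The probability of leaving state $0$ lies in $[p/2,3/4]$ and differs by $2\Delta$ between the two instances. Each round therefore contributes at most $(2\Delta)^2/(p/8)$ to the KL divergence. By Pinsker's inequality, the two laws of the history are within total variation distance $4\Delta\sqrt{T/p}=1/5$. With $N_j$ defined relative to $\chi$,
$$\mathbb E_\chi N_j+\mathbb E_{\chi'}[N-N_j]\ge2T/5-T/5=T/5.$$
Averaging over $\chi$, the expected regret is at least $2h\Delta kT/10\ge d\sqrt{HT}/400$. ∎

## Appendix C. Proof of Proposition 3

The states are $o,s^+,s^-$, and $s_1=o$. At $o$ both actions pay $1/2$. One stays at $o$, and the other moves to $s^+$ or $s^-$ with equal probability. The states $s^+$ and $s^-$ pay $1$ and $0$, respectively, and return to $o$. Listing the states in this order, (2) holds with $J^*=1/2$ and $v^*=(1/2,1,0)$. The policy that always moves is optimal.

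Every truncated iterate after the start equals $(H,H,H-1/2)$. Hence $\xi_i(V)-\xi_i(v^*)=\pm1/4$ in each of the $\lceil T/2\rceil$ rounds spent at $o$. Every iterate of (9) after the start equals $(H,H+1/2,H-1/2)$, which differs from $v^*$ by a constant. ∎

## Appendix D. Proof of Theorem 5

Steps A and B show that the confidence intervals are valid. Step C analyzes the planner, Step D bounds the imperfection, and Step E sums the interval widths.

If $T<100Hd^3L^3$, both claims follow from $\operatorname{Reg}(T)\le T$. We therefore assume $T\ge100Hd^3L^3$. Put
$$\Xi=H\kappa\sqrt T=\tilde O\big(H^2d^{3/2}\sqrt T\big).$$
Then $H^2d^2L\le\kappa^2\le4\Xi$, $H^2\sqrt T\le\Xi$, and $16H^2\le\Xi$.

### D.1 Self-Normalized Tools

Let $G_1\succ0$ be deterministic and $G_{t+1}=G_t+g_tg_t^\top$. Facts F1–F3 are Theorem 1 and Lemmas 11 and 12 of Abbasi-Yadkori et al. (2011). Fact F4 follows from $\sum_{i<t}g_ig_i^\top\preceq G_t$.

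- **(F1)** Suppose $g_i$ is $\mathcal F_i$-measurable, and $\eta_i$ is $\mathcal F_{i+1}$-measurable and conditionally $R$-sub-Gaussian. With probability at least $1-\delta'$, for all $t$,
$$\Big\|\sum_{i<t}g_i\eta_i\Big\|_{G_t^{-1}}^2\le R^2\log\frac{\det G_t}{\det G_1}+2R^2\log\frac1{\delta'}.$$
- **(F2)** If $\|g_t\|_{G_t^{-1}}\le1$ for all $t$, then $\sum_{t\le T}\|g_t\|^2_{G_t^{-1}}\le2\log(\det G_{T+1}/\det G_1)$.
- **(F3)** For $\tau\le t$ and every $x$, we have $\|x\|^2_{G_\tau^{-1}}\le\|x\|^2_{G_t^{-1}}\det G_t/\det G_\tau$.
- **(F4)** For all real $\eta_i$, we have $\|\sum_{i<t}g_i\eta_i\|^2_{G_t^{-1}}\le\sum_{i<t}\eta_i^2$.

Over the whole run, $\log\det\Sigma_t$ grows by at most $d\log(1+T)\le2dL$. Likewise $\log\det\Lambda_t$ grows by at most $d\log(1+TH^2)\le3dL$. Hence there are at most $9dL$ refresh times. Since $x_t\le1$ and $w_ty_t^2\le\alpha H\le1$, F2 gives
$$\sum_tx_t^2\le4dL,\qquad \sum_tw_ty_t^2\le6dL,\qquad \beta_0\sum_{t\in U}x_t\le\kappa\sqrt{|U|} \tag{10}$$
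for every set $U$ of rounds.

The next lemma applies the method of Pinelis (1994) to a shrinking norm. A related inequality appears in Zhao et al. (2023).

**Lemma 7 (Martingale bound).** *Let $\eta_i$ be $\mathcal F_{i+1}$-measurable with $\mathbb E[\eta_i\mid\mathcal F_i]=0$. Let the vector $g_i$ and the matrix $G_{i+1}$ be $\mathcal F_i$-measurable, where $0\prec G_1\preceq G_2\preceq\cdots$. Put $c_i=|\eta_i|\,\|g_i\|_{G_{i+1}^{-1}}$, and let $\nu>0$ be a constant with $\nu c_i\le1/2$ almost surely. Take either $\rho_i=2c_i^2$ for all $i$ (realized form) or $\rho_i=\mathbb E[c_i^2\mid\mathcal F_i]$ for all $i$ (predictable form). With probability at least $1-\delta'$, for all $t$,*
$$\Big\|\sum_{i<t}g_i\eta_i\Big\|_{G_t^{-1}}\le\nu\sum_{i<t}\rho_i+\frac{\log(2/\delta')}{\nu}.$$

*Proof.* Let $F(y)=\cosh\|y\|_2$. Its Hessian has eigenvalues $\cosh\|y\|_2$ and $\sinh\|y\|_2/\|y\|_2$, so $\nabla^2F\preceq F\cdot I$. Also $\|\nabla F\|_2\le F$ and $F(y+x)\le e^{\|x\|_2}F(y)$.

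Let $\|x\|_2\le1/2$ and put $\ell=F(y)+\langle\nabla F(y),x\rangle$, so that $\ell\ge F(y)/2$. Taylor's theorem gives
$$F(y+x)\le\ell+F(y)\|x\|_2^2\le\ell\,e^{2\|x\|_2^2}.$$

Let $S_t=\sum_{i<t}g_i\eta_i$, and take $y=\nu G_{t+1}^{-1/2}S_t$ and $x=\nu G_{t+1}^{-1/2}g_t\eta_t$. Then
$$\mathbb E[\ell\mid\mathcal F_t]=F(y)\le\cosh\big(\nu\|S_t\|_{G_t^{-1}}\big).$$
Use the first Taylor bound for the predictable form and the second for the realized form. In both cases $\cosh(\nu\|S_t\|_{G_t^{-1}})\exp(-\nu^2\sum_{i<t}\rho_i)$ is a nonnegative supermartingale that starts at one. Ville's inequality and $\cosh z\ge e^z/2$ finish the proof. ∎

For scalar martingales we use the lemma with $G_i=1$.

### D.2 Step A: The High-Probability Event

Consider the functions $V_n$ given by (9) when
$$m^+=\min_{j=1,2}\big(\langle\phi,\vartheta_j\rangle+\|A_j\phi\|_2\big),\qquad m^-=\max_{j=1,2}\big(\langle\phi,\vartheta_j\rangle-\|A_j\phi\|_2\big).$$
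Here $\vartheta_j\in\mathbb R^d$ and $A_j\in\mathbb R^{d\times d}$, and all entries of $(J,\vartheta_1,\vartheta_2,A_1,A_2)$ lie in $[-3T^4,3T^4]$. Let $\mathcal V$ consist of these functions, the constant $H$, and $v^*$.

Every iterate of the algorithm belongs to $\mathcal V$. Indeed, the estimates (5) have norm at most $3H^3T$, and the matrices $\beta_0\Sigma_\tau^{-1/2}$ and $\beta_1\Lambda_\tau^{-1/2}$ have norm at most $T$. An untrusted backup corresponds to $\vartheta_2=\vartheta_1$ and $A_2=A_1$.

There are at most $5d^2$ entries. Rounding each to a multiple of $1/(3T^2)$ changes the function by at most $(1+\sqrt d+d)/(3T^2)\le1/T$. Thus $\mathcal V$ has a $1/T$-cover $\mathcal C\subset\mathcal V$ in the supremum norm with $|\mathcal C|\le T^{35d^2}$. In particular, $\log(16|\mathcal C|/\delta)\le36d^2L$ and $\log(16/\delta)\le L$.

Define $\psi(x)=(2H-x)^2$. On $[-2H,2H]$ it satisfies $0\le\psi\le16H^2$ and $-8H\le\psi'\le0$. Hence, on that interval,
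$$\psi(x)-\psi(y)\le8H(y-x)_+. \tag{11}$$
Also define
$$M_t(v)=\sum_{i<t}\psi'\big(P_i(v-u_i)\big)\zeta_i(v),\qquad f^*=(B-v^*)^2.$$

Let $\mathcal E$ be the event that the following hold for all $t\le T+1$ and all $v\in\mathcal C$:

- **(E1)** $\|\sum_{i<t}\phi_i\xi_i(f)\|_{\Sigma_t^{-1}}\le9HdL$, for both $f=v$ and $f=v^2/(2H)$.
- **(E2)** $\|\sum_{i<t}w_i\phi_i\zeta_i(v)\|_{\Lambda_t^{-1}}\le2d^{3/2}\alpha^2\Omega_t(v)+36\sqrt d\,L$.
- **(E3)** $|M_t(v)|\le\Omega_t(v)/4+512\cdot36\,H^2d^2L$.
- **(E4)** $\|\sum_{i<t}w_i\phi_i\xi_i(u_i)\|_{\Lambda_t^{-1}}\le d^{-1/2}\sum_{i<t}w_i^2y_i^2\operatorname{Var}_i(u_i)+\sqrt d\,L$.
- **(E5)** $\sum_{i\le T}\operatorname{Var}_i(v^*-u_i)\le2\Omega_{T+1}(v^*)+64H^2L$.
- **(E6)** $|\sum_{i\le T}\xi_i(f^*)|\le\frac12\sum_{i\le T}\operatorname{Var}_i(v^*)+8B^2L$.
- **(E7)** $|\sum_{i\le T}\xi_i(u_i)|\le(BT+\Xi)^{-1/2}\sum_{i\le T}\operatorname{Var}_i(u_i)+L\sqrt{BT+\Xi}$.

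**Lemma 8 (High-probability event).** $\Pr(\mathcal E)\ge1-\delta$.

*Proof.* Give failure probability $\delta/(8|\mathcal C|)$ to each of the $4|\mathcal C|$ statements in E1–E3. Give $\delta/8$ to each of E4–E7. Statement E1 is F1 with $R=H$. The others follow from Lemma 7 with the choices below, using $|\zeta_i(v)|\le4H$ and $w_i\|\phi_i\|_{\Lambda_{i+1}^{-1}}\le w_iy_i\le\alpha$.

| Statement | Form | Bound on $c_i$ | $\nu$ |
|---|---|---|---|
| E2 | realized | $\alpha\lvert\zeta_i(v)\rvert\le4H\alpha$ | $d^{3/2}$ |
| E3 | realized | $8H\lvert\zeta_i(v)\rvert\le32H^2$ | $1/(512H^2)$ |
| E4 | predictable | $w_iy_i\lvert\xi_i(u_i)\rvert\le2H\alpha$ | $d^{-1/2}$ |
| E5 | predictable | $16H^2$ | $1/(32H^2)$ |
| E6 | predictable | $B^2$ | $1/(8B^2)$ |
| E7 | predictable | $2H$ | $(BT+\Xi)^{-1/2}$ |

For E5 the increment is $\zeta_i(v^*)^2-\operatorname{Var}_i(v^*-u_i)$. Its conditional second moment is at most $16H^2\operatorname{Var}_i(v^*-u_i)$. For E6 we use $\operatorname{Var}_i(f^*)\le4B^2\operatorname{Var}_i(v^*)$, which holds because $x\mapsto(B-x)^2$ is $2B$-Lipschitz on $[0,B]$. ∎

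The rest of the proof is deterministic and takes place on $\mathcal E$. For $v\in\mathcal V$, let $v'\in\mathcal C$ satisfy $\|v-v'\|_\infty\le1/T$. Then
$$|\zeta_i(v)-\zeta_i(v')|\le2/T,\qquad \sqrt{\Omega_t(v')}\le\sqrt{\Omega_t(v)}+1,\qquad |M_t(v)-M_t(v')|\le24H.$$
Combining these bounds with E3 gives
$$|M_t(v)|\le\Omega_t(v)/2+O(\Xi)\qquad\text{for all }v\in\mathcal V. \tag{12}$$

### D.3 Step B: Validity of the Confidence Intervals

**Lemma 9 (Confidence bounds).** *For every round $t$ and every $v\in\mathcal V$:*

1. $\|\hat\theta_t(v)-\theta(v)\|_{\Sigma_t}\le\beta_0$.
2. $\operatorname{Var}_t(u_t)\le\sigma_t^2\le1+\operatorname{Var}_t(u_t)+12H\beta_0x_t$.
3. $|\hat\Omega_t(v)^{1/2}-\Omega_t(v)^{1/2}|\le\kappa$.
4. *If $\hat\Omega_t(v)\le\omega$, then $\|\tilde\theta_t(v)-\theta(v)\|_{\Lambda_t}\le\beta_1$.*

*Consequently, $m^-\le r+PV_{n+1}\le m^+$ in every backup of every plan.*

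*Proof.* (1) By (3),
$$\Sigma_t\big(\hat\theta_t(v)-\theta(v)\big)=\sum_{i<t}\phi_i\xi_i(v)-\theta(v).$$
By F4, replacing $v$ with $v'$ changes the $\Sigma_t^{-1}$-norm of the sum by at most $1$. So E1 gives the bound $9HdL+1+3H\sqrt d\le\beta_0$.

(2) The same argument gives $|\hat P_tf-P_tf|\le\beta_0x_t$ for $f=u_t$ and for $f=u_t^2/(2H)$. The plug-in variance in the definition of $\sigma_t^2$ therefore has error at most $2H\beta_0x_t+4H\beta_0x_t$.

(3) The $i$-th term inside the square in (7) equals
$$\zeta_i(v)+\langle\phi_i,\theta(v)-\hat\theta_t(v)\rangle+(\hat P_iu_i-P_iu_i).$$
View the three summands as vectors indexed by $i<t$. The second has Euclidean norm at most $\beta_0$ by part 1. The third has norm at most $2\beta_0\sqrt{dL}$ by (10). The triangle inequality gives the claim.

(4) Split the error into a reference part, an imperfection part, and the regularization:
$$\Lambda_t\big(\tilde\theta_t(v)-\theta(v)\big)=\sum_{i<t}w_i\phi_i\xi_i(u_i)+\sum_{i<t}w_i\phi_i\zeta_i(v)-H^{-2}\theta(v).$$
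We bound each term in the $\Lambda_t^{-1}$-norm. Part 2 gives $w_i\operatorname{Var}_i(u_i)\le1$, so the first term is at most $7\sqrt d\,L$ by E4 and (10).

For the second term, part 3 gives $\Omega_t(v')^{1/2}\le\sqrt\omega+\kappa+1$. Hence $\alpha^2\Omega_t(v')\le1/d$. By E2 and F4, the term is at most $2\sqrt d+36\sqrt d\,L+1$.

The third term is at most $3\sqrt d$. The total is at most $49\sqrt d\,L\le\beta_1$. ∎

### D.4 Step C: Optimism and Regret-to-Width Reduction

Consider the plan in force when $a_t$ is played. Let $J_t$ be its gain, let $\tau(t)$ be its refresh time, and let $z_t=V_t(s_t)$. Let $b_t=\frac12(m^+-m^-)(s_t,a_t)$ be the half-width in the backup that produced $Q_t$. Put $z_{T+1}=H$.

Call round $t$ trusted if $u_t$ is trusted at $\tau(t)$. The refresh rule and F3 give
$$b_t\le\sqrt2\,\beta_0x_t\ \text{ in every round},\qquad b_t\le\sqrt2\,\beta_1y_t\ \text{ in trusted rounds}. \tag{13}$$

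**Lemma 10 (Planner).** *The gain always satisfies $J\ge J^*-\epsilon$. Every plan satisfies, for all $n$, $s$, and $a$,*
$$V_n(s)\ge(r+PV_{n+1})(s,a)-J-\epsilon-2\beta_0\|\phi(s,a)\|_{\Sigma_\tau^{-1}}. \tag{14}$$
*Along the trajectory,*
$$z_t\le r_t+P_tu_t-J_t+2b_t, \tag{15}$$
$$\sum_{t\le T}\big(u_t(s_{t+1})-z_{t+1}\big)_+\le18HdL. \tag{16}$$

*Proof.* Suppose first that a plan has $J\le J^*$. We show $V_n\ge v^*$ by backward induction, starting from $V_{T+1}=H\ge v^*$. If $V_{n+1}\ge v^*$, then $m^+-J\ge q^*$. Since $q^*\le H$, we get
$$Q_n\ge\min\{m^+-J,H\}\ge q^*.$$
Thus $\max_aQ_n\ge v^*\ge0$ and $V_n\ge v^*$.

It follows that $J$ is lowered only when $J>J^*$, so $J\ge J^*-\epsilon$ throughout. It also follows that line 2 always ends with $\max_aQ_t(s_t,a)\ge0$, because $J=0$ implies $J\le J^*$.

Next we show $V_n\le v^*+H$ in every plan, again by backward induction. If $V_{n+1}\le v^*+H$, then $m^--J-\epsilon\le q^*+H$. Hence
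$$Q_n\le\max\{H,q^*+H\}\le v^*+H\le2H.$$
The upper truncation in (9) is therefore inactive. In particular $V_n(s)\ge Q_n(s,a)$ for all $a$, and $z_t=Q_t(s_t,a_t)$. Since $m^--J-\epsilon\le Q_n\le m^+-J$, Lemma 9 now gives (14) and (15).

For (16), the term $t=T$ is zero. Let $t<T$, and suppose that $t+1$ is not a refresh time. If the plan is unchanged, then $z_{t+1}=u_t(s_{t+1})$. Otherwise the old plan had $\max_aQ_{t+1}(s_{t+1},a)<0$, so $u_t(s_{t+1})=0\le z_{t+1}$. Only refresh times contribute to the sum, and each contributes at most $2H$. ∎

By (15) and $J_t\ge J^*-\epsilon$,
$$J^*-r_t\le\epsilon+2b_t-\xi_t(u_t)+u_t(s_{t+1})-z_t.$$
Summing over $t$ and using (16) gives
$$\operatorname{Reg}(T)\le\sqrt T+2\sum_tb_t-\sum_t\xi_t(u_t)+19HdL. \tag{17}$$

### D.5 Step D: Bounding the Cumulative Imperfection

Inequalities (14) and (15) point in opposite directions. On past transitions, the difference between a current iterate and the reference therefore has almost no upward drift. The difference is also bounded, which limits its total fluctuation. To make this precise, define
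$$\Phi_\tau(f)=\sum_{i<\tau}\psi\big(f(s_i)-z_i\big)\in[0,16H^2T]$$
for any source $f$.

**Lemma 11 (Potential bound).** *Let $\tau\le T+1$ and $v,V\in\mathcal V$. Suppose that*
$$V(s_i)\ge r_i+P_iv-J_i-\epsilon-2\beta_0x_i\qquad\text{for all }i<\tau. \tag{18}$$
*Then $\Omega_\tau(v)\le2\big(\Phi_\tau(v)-\Phi_\tau(V)\big)+O(\Xi)$.*

*Proof.* Let $p_i=P_i(v-u_i)$, so that $(v-u_i)(s_{i+1})=p_i+\zeta_i(v)$. Since $\psi$ is quadratic,
$$\zeta_i(v)^2=\psi\big((v-u_i)(s_{i+1})\big)-\psi(p_i)-\psi'(p_i)\zeta_i(v). \tag{19}$$
We sum the three terms on the right over $i<\tau$.

For the first term, (11) gives
$$\psi\big((v-u_i)(s_{i+1})\big)\le\psi\big(v(s_{i+1})-z_{i+1}\big)+8H\big(u_i(s_{i+1})-z_{i+1}\big)_+.$$
By (16) and a shift of the index, its sum is at most $\Phi_\tau(v)+16H^2+144H^2dL$.

For the second term, (18), (15), and (13) give
$$p_i-\big(V(s_i)-z_i\big)\le\epsilon+2\beta_0x_i+2b_i\le\epsilon+5\beta_0x_i.$$
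By (11) and (10), it follows that
$$-\sum_{i<\tau}\psi(p_i)\le-\Phi_\tau(V)+8H(1+5\kappa)\sqrt T.$$

The third term sums to $-M_\tau(v)$, which is at most $\Omega_\tau(v)/2+O(\Xi)$ by (12). Altogether,
$$\Omega_\tau(v)\le\Phi_\tau(v)-\Phi_\tau(V)+\Omega_\tau(v)/2+O(\Xi).$$
Rearranging proves the lemma. ∎

**Lemma 12 (Few untrusted rounds).** *The number of untrusted rounds is $O(T\Xi/\omega)$.*

*Proof.* Fix a plan with gain $J$ and refresh time $\tau$ that is in force during rounds $t_1,\dots,t_2$. For $i<\tau$ we have $J\le J_i$, because the gain never increases. We also have $\|\phi_i\|_{\Sigma_\tau^{-1}}\le x_i$. Hence (14) implies (18) for each pair $(v,V)=(V_{t+1},V_t)$ with $t_1\le t\le t_2$.

Since $u_t=V_{t+1}$, the bounds of Lemma 11 telescope:
$$\sum_{t=t_1}^{t_2}\Omega_\tau(u_t)\le32H^2T+O\big((t_2-t_1+1)\Xi\big).$$
There are at most $9dL+\lceil\sqrt T\rceil$ plans, and $H^2(9dL+\lceil\sqrt T\rceil)=O(\Xi)$. Therefore $\sum_t\Omega_{\tau(t)}(u_t)=O(T\Xi)$.

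By Lemma 9, $\hat\Omega\le2\Omega+2\kappa^2$, and $\kappa^2\le4\Xi$. So $\sum_t\hat\Omega_{\tau(t)}(u_t)=O(T\Xi)$ as well. Each untrusted round contributes more than $\omega$ to this sum. ∎

**Lemma 13 (Total variance).** $\sum_t\operatorname{Var}_t(u_t)\le\sum_t\sigma_t^2=O(BT+\Xi)$.

*Proof.* By (2) and $J^*\le J_i+\epsilon$, condition (18) holds for $v=V=v^*$ and $\tau=T+1$. Lemma 11 gives $\Omega_{T+1}(v^*)=O(\Xi)$. Then E5 gives $\sum_t\operatorname{Var}_t(v^*-u_t)=O(\Xi)$.

Equation (2) also gives $P_tv^*\le v^*(s_t)+1$. The map $x\mapsto(B-x)^2$ is decreasing and $2B$-Lipschitz on $[0,B]$, so
$$\operatorname{Var}_t(v^*)=P_tf^*-(B-P_tv^*)^2\le f^*(s_{t+1})-\xi_t(f^*)-f^*(s_t)+2B.$$
Summing and applying E6 yields $\sum_t\operatorname{Var}_t(v^*)\le4BT+18B^2L\le5BT$.

Finally, $\operatorname{Var}_t(u_t)\le2\operatorname{Var}_t(v^*)+2\operatorname{Var}_t(v^*-u_t)$. Lemma 9 and (10) give $\sum_t\sigma_t^2\le T+\sum_t\operatorname{Var}_t(u_t)+12\Xi$, which completes the proof. ∎

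### D.6 Step E: Summing the Widths

By (13), (10), and Lemma 12,
$$\sum_{t\text{ untrusted}}b_t=O\big(\kappa\sqrt{T\Xi/\omega}\big)=\tilde O\big(d^{9/4}H^2T^{3/4}/\sqrt\omega\big). \tag{20}$$

For the trusted rounds, consider the two cases in (6). If $w_t=\sigma_t^{-2}$, then $y_t=\sigma_t\sqrt{w_ty_t^2}$. Otherwise $y_t=w_ty_t^2/\alpha$. The Cauchy–Schwarz inequality and (10) give
$$\sum_ty_t\le\Big(6dL\sum_t\sigma_t^2\Big)^{1/2}+\frac{6dL}{\alpha}.$$
By (13) and Lemma 13,
$$\sum_{t\text{ trusted}}b_t=\tilde O\big(d\sqrt{BT}+d\sqrt\Xi+d^2\sqrt\omega+d^{7/2}H\big). \tag{21}$$

### D.7 Conclusion

By E7 and Lemma 13, $|\sum_t\xi_t(u_t)|=O(L\sqrt{BT+\Xi})$.

For the first claim, (13) and (10) give $\sum_tb_t\le\sqrt2\,\kappa\sqrt T$. Since $BT+\Xi\le2\kappa^2T$, inequality (17) yields $\operatorname{Reg}(T)\le\tilde O(\kappa\sqrt T)=\tilde O(Hd^{3/2}\sqrt T)$.

For the second claim, insert (20) and (21) into (17). This gives the stated bound plus the term $d\sqrt\Xi=\tilde O(d^{7/4}HT^{1/4})$. That term is absorbed, because
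$$d^2\sqrt\omega+d^{9/4}H^2T^{3/4}/\sqrt\omega\ \ge\ 2d^{17/8}HT^{3/8}.$$
Both claims hold on $\mathcal E$, which has probability at least $1-\delta$ by Lemma 8. ∎

## Appendix E. Specialization to Known and Unknown Span

**Proof of Theorem 4.** With $\omega=HT/d^2$ and $B\le H$, the second bound of Theorem 5 becomes
$$\tilde O\big(d\sqrt{HT}+d^{13/4}H^{3/2}T^{1/4}+d^{7/2}H\big).$$
The middle term is the geometric mean of $d\sqrt{HT}$ and $d^{11/2}H^{5/2}$. The last term is at most $d^{11/2}H^{5/2}$. The first bound of Theorem 5 supplies the other entry of the minimum. ∎

**Proof of Theorem 6.** If $T<d^9B^8$, use $\operatorname{Reg}(T)\le T$. Otherwise $H=(T/d^9)^{1/8}\ge B$, so Theorem 5 applies. With $\omega=T/d^2$, its second and third terms both equal $d\sqrt T$. Its fourth term is at most $d\sqrt T$, because $\sqrt T=d^{9/2}H^4$. ∎

## References

- Y. Abbasi-Yadkori, D. Pál, and C. Szepesvári. Improved algorithms for linear stochastic bandits. *NeurIPS*, 2011.
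- A. Agarwal, Y. Jin, and T. Zhang. VOQL: Towards optimal regret in model-free RL with nonlinear function approximation. *COLT*, 2023.
- P. Bartlett and A. Tewari. REGAL: A regularization based algorithm for reinforcement learning in weakly communicating MDPs. *UAI*, 2009.
- V. Boone and Z. Zhang. Achieving tractable minimax optimal regret in average reward MDPs. *NeurIPS*, 2024.
- W. Chae, K. Hong, Y. Zhang, A. Tewari, and D. Lee. Learning infinite-horizon average-reward linear mixture MDPs of bounded span. *AISTATS*, 2025.
- R. Fruit, M. Pirotta, A. Lazaric, and R. Ortner. Efficient bias-span-constrained exploration-exploitation in reinforcement learning. *ICML*, 2018.
- J. He, D. Zhou, T. Zhang, and Q. Gu. Nearly optimal algorithms for linear contextual bandits with adversarial corruptions. *NeurIPS*, 2022.
- J. He, H. Zhao, D. Zhou, and Q. Gu. Nearly minimax optimal reinforcement learning for linear Markov decision processes. *ICML*, 2023.
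- J. He, H. Zhong, and Z. Yang. Sample-efficient learning of infinite-horizon average-reward MDPs with general function approximation. *ICLR*, 2024.
- K. Hong, W. Chae, Y. Zhang, D. Lee, and A. Tewari. Reinforcement learning for infinite-horizon average-reward linear MDPs via approximation by discounted-reward MDPs. *AISTATS*, 2025.
- K. Hong and A. Tewari. A computationally efficient algorithm for infinite-horizon average-reward linear MDPs. *ICML*, 2025.
- T. Jaksch, R. Ortner, and P. Auer. Near-optimal regret bounds for reinforcement learning. *JMLR*, 2010.
- C. Jin, Z. Yang, Z. Wang, and M. I. Jordan. Provably efficient reinforcement learning with linear function approximation. *COLT*, 2020.
- I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. *Annals of Probability*, 1994.
- M. Shi, Y. Liang, N. B. Shroff, and A. Swami. Regret bounds for reinforcement learning from multi-source imperfect preferences. arXiv preprint, March 2026.
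- C.-Y. Wei, M. Jafarnia-Jahromi, H. Luo, and R. Jain. Learning infinite-horizon average-reward MDPs with linear function approximation. *AISTATS*, 2021.
- Y. Wu, D. Zhou, and Q. Gu. Nearly minimax optimal regret for learning infinite-horizon average-reward MDPs with linear function approximation. *AISTATS*, 2022.
- C. Ye, W. Xiong, Q. Gu, and T. Zhang. Corruption-robust algorithms with uncertainty weighting for nonlinear contextual bandits and Markov decision processes. *ICML*, 2023.
- G. Zamir, M. Zurek, and Y. Chen. Optimal variance-dependent regret bounds for infinite-horizon MDPs. arXiv:2603.23926, 2026.
- Z. Zhang and X. Ji. Regret minimization for reinforcement learning by evaluating the optimal bias function. *NeurIPS*, 2019.
- Z. Zhang, Y. Zhou, and X. Ji. Almost optimal model-free reinforcement learning via reference-advantage decomposition. *NeurIPS*, 2020.
- H. Zhao, J. He, D. Zhou, T. Zhang, and Q. Gu. Variance-dependent regret bounds for linear bandits and reinforcement learning: Adaptivity and computational efficiency. *COLT*, 2023.
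- Q. Zhao, Q. Di, J. He, H. Zhao, K. Ji, and Q. Gu. Efficient variance-aware reinforcement learning in time-inhomogeneous linear MDPs. arXiv:2611.23596, 2026.
- D. Zhou and Q. Gu. Computationally efficient horizon-free reinforcement learning for linear mixture MDPs. *NeurIPS*, 2022.
- D. Zhou, Q. Gu, and C. Szepesvári. Nearly minimax optimal reinforcement learning for linear mixture Markov decision processes. *COLT*, 2021.
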